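# On the Height of the Error Peak under Optimal Sampling of Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares error in reconstructing a noisy bandlimited graph signal can peak when the sample size reaches the bandwidth. We show that on almost every graph this peak is polynomially high for every choice of samples that determines the signal. Consider an Erdős–Rényi graph with degree variance $d\ge\log^2N$ and a bandwidth $k$ proportional to $N$. With high probability, every uniqueness set of $k$ vertices has relative error at least $c\sqrt d/(\mathrm{SNR}\cdot\log^2d)$. This holds for the combinatorial Laplacian, the normalised Laplacian and the adjacency matrix. Outside a window of width $N\log^2d/\sqrt d$ around the bandwidth, we determine the optimal noise sensitivity near the peak up to a constant factor. We also show that, over a growing range of SNRs, no reconstruction method using $k$ samples has relative error below $c/\sqrt{\mathrm{SNR}}$.

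## I. Introduction

Sripathmanathan, Dong and Bronstein [1] showed that an extra observation can make least-squares (LS) reconstruction of a graph signal worse. If a sampling scheme determines every $k$-bandlimited signal from $k$ samples, then each of those samples raises the mean squared error (MSE) once the signal-to-noise ratio (SNR) is below a threshold $\tau$. They prove that $\tau>0$. Their experiments on random graphs suggest that $\tau$ is large enough to matter in practice.

This leaves open whether the effect belongs to the graph or to the sampling algorithm. On a ring, equally spaced samples give relative error $1/\mathrm{SNR}$ at the bandwidth. A general graph has exponentially many sample sets, and one of them might do equally well even if greedy schemes fail to find it.

We make two contributions. First, we prove that a random graph has no such set. On a dense Erdős–Rényi graph, every uniqueness set of size $k$ contains a vertex with $\tau\ge c\sqrt N/\log^2N$. Second, we determine the best error available on a budget of $k$ samples. It is of order $k/\sqrt{\mathrm{SNR}}$, and LS attains it by stopping about $N/\sqrt{\mathrm{SNR}}$ samples short of the bandwidth.

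## II. Related Work

### A. Sample Size in Graph Sampling

Optimal Bayesian reconstruction never gets worse with more samples [3]. The failure of this property under LS is characterised in [1], and [2] extends the analysis to Laplacian regularisation and to large graphs. These results concern sufficiently low SNRs. They do not give the height of the peak under optimal sampling.

### B. Guarantees for Selected Sets

Sample selection [3], [4] amounts to choosing rows of a matrix with orthonormal columns. Avron and Boutsidis [5] bound the noise sensitivity attainable for any such matrix. Our lower bound matches theirs, up to a constant, near the peak and outside the critical window. The corresponding spectral-norm question for square submatrices goes back to [6].

### C. Random Sets and Obstructions

For a *randomly chosen* set, blow-up at the interpolation threshold is familiar from random matrix theory and double descent [7]–[9]. Such results say nothing about the best set.

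Obstructions that hold for *every* choice are known for Gaussian vectors in convex geometry [10] and for specially constructed frames [11]. They were recently proved for exponentials on balls and triangles [12], [13]. We know of no earlier polynomial lower bound, valid for all sample sets, for the eigenvectors of Erdős–Rényi graphs. These eigenvectors have neither independent entries nor a rotation-invariant law.

### D. Tools

We use the spectral shift function [14], the low-rank structure of Cauchy matrices [15], and a Schur-complement bound on eigenvalue counts in the manner of [16]. We pay for the data-dependent choice of samples through relative entropy, as in [17].

## III. Preliminaries

### A. Graph Signals

Let $L$ be a symmetric shift operator on a graph with $N$ vertices. Let $U_k$ hold orthonormal eigenvectors for its $k$ lowest eigenvalues. As in [1], the signal is $x\sim\mathcal N(0,U_kU_k^T)$. Each vertex carries independent Gaussian noise of variance $\sigma^2=k/(N\cdot\mathrm{SNR})$.

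### B. Sampling and Reconstruction

For a sample set $S$, let $U_S$ consist of the rows of $U_k$ indexed by $S$. We call $S$ a *uniqueness set* if $\operatorname{rank}U_S=k$. We say that $S$ has *full rank* if $\operatorname{rank}U_S=\min(k,|S|)$.

LS applies $U_kU_S^\dagger$ to the observations. By [1],

$$\mathbb E[\mathrm{MSE}_S]=\xi_1(S)+\sigma^2\xi_2(S),\qquad \xi_1=k-\operatorname{rank}U_S,\qquad \xi_2=\|U_S^\dagger\|_F^2. \tag{1}$$

Removing $v$ from $S$ lowers this error exactly when

$$\mathrm{SNR}<\tau(S,v)=\frac kN\big(\xi_2(S)-\xi_2(S\setminus v)\big).$$

On every graph and for every $m\le N$, some full-rank set of size $m$ satisfies

$$\xi_2(S)\le\frac{N^2}{|m-k|+1}. \tag{2}$$

For $m\ge k$ this follows from the bound $k(N-k+1)/(m-k+1)$ in [5, Thm. 3.1]. For $1\le m<k$, draw $S$ with probability proportional to $\det(U_SU_S^T)$. By Cramer's rule, the mean of $\xi_2$ is at most $(N-m+1)\binom k{m-1}/\binom km$, which gives (2).

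## IV. Problem Setting

We assume the following.

- The graph is Erdős–Rényi with edge probability $p=p(N)$, adjacency matrix $A$ and degree matrix $D$.
- The parameter $d=Np(1-p)$ is at least $\log^2N$.
- The shift operator is $D-A$, or $I-D^{-1/2}AD^{-1/2}$, or $-A$ plus a multiple of the identity.
- The bandwidth satisfies $k/N\to\beta\in(0,1)$.

This includes the parameters $p=0.8$, $k=\lfloor N/10\rfloor$ of [1]. It also includes $p=1/2$, the uniform distribution on all graphs.

Constants $c,C>0$ depend only on $\beta$ and may change between occurrences. "With high probability" (w.h.p.) refers to the graph as $N\to\infty$. The sample set may depend on the graph in any way.

## V. Main Results

Define

$$\nu(S)=k+|S|-2\operatorname{rank}U_S,\qquad n_*=\frac{N\log^2d}{\sqrt d}.$$

For a full-rank set, $\nu(S)$ is the distance between the sample size and the bandwidth.

**Theorem 1.** *With high probability, every sample set $S$ satisfies*

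$$\xi_2(S)+N\ \ge\ \frac{cN^2}{\nu(S)+n_*}.$$

*Proof.* See Appendix A. ∎

Let $\xi_2^*(m)$ be the minimum of $\xi_2$ over full-rank sets of size $m$. This is the value attained by exact A-optimal sampling.

**Corollary 1.** *The following hold with high probability.*

*(a) Every uniqueness set $S$ of size $k$ satisfies*

$$\frac{\mathbb E[\mathrm{MSE}_S]}k\ge\frac{c\sqrt d}{\mathrm{SNR}\cdot\log^2d},\qquad \max_{v\in S}\tau(S,v)\ge\frac{c\sqrt d}{\log^2d}.$$

*(b) For $n_*\le|m-k|\le cN$,*

$$\frac{cN^2}{|m-k|}\le\xi_2^*(m)\le\frac{N^2}{|m-k|}.$$

*Proof.* See Appendix A. ∎

**Remark 1.** Part (a) covers every scheme that is optimal in the noiseless case, in the sense of [1]. This includes greedy and exact A-, D- and E-optimal sampling. At any fixed SNR, their relative error at the bandwidth tends to infinity. Taking no samples gives relative error $1$.

Regularisation removes this divergence. The next theorem shows that it cannot recover the $1/\mathrm{SNR}$ behaviour of the ring.

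**Theorem 2.** *With high probability, the following hold whenever $C\le\mathrm{SNR}\le cd/\log^4d$.*

*(a) For every $S$ with $|S|\le k+cN/\sqrt{\mathrm{SNR}}$, every reconstruction method has expected MSE at least $ck/\sqrt{\mathrm{SNR}}$.*

*(b) LS has expected MSE at most $Ck/\sqrt{\mathrm{SNR}}$ on some set of size $k-\lceil\sigma N\rceil$.*

*(c) Every set that minimises the LS error subject to $|S|\le k$ satisfies*

$$\frac{cN}{\sqrt{\mathrm{SNR}}}\le k-\operatorname{rank}U_S\le\frac{CN}{\sqrt{\mathrm{SNR}}}.$$

*Proof.* See Appendix A. ∎

For dense graphs, Theorem 1 gives $\xi_2^*(k)\ge cN^{3/2}/\log^2N$. A uniformly random band attains this exponent.

**Theorem 3.** *If the span of $U_k$ is a uniformly random $k$-dimensional subspace, then $\xi_2^*(k)\le CN^{3/2}$ with probability at least $c$.*

*Proof.* See Appendix F. ∎

**Remark 2.** Theorem 3 is a benchmark. We do not prove a matching upper bound for Erdős–Rényi graphs inside the window $|m-k|<n_*$.

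The lower bounds come from comparing two evaluations of one trace. Suppose that $S$ is well conditioned, and consider the signal reconstructed from a unit observation at $i\in S$. An exact identity expresses its filtered value at $i$ as a main term plus an error (Appendix B). The error is small when the edges at $i$ are independent of the rest of the graph (Appendix C). However, the main terms add up to more than the trace allows (Appendix D). Choosing $S$ after seeing the graph cannot create enough dependence to make up the difference (Appendix E).

## VI. Discussion

On Erdős–Rényi graphs, the peak observed in [1] is a property of the graph. A better search for $k$ samples cannot remove it, and on its flanks exhaustive search improves on the guarantee (2) by at most a constant factor. A practitioner using LS should either oversample or stop early, and Theorem 2 gives the order of the early-stopping margin.

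Three questions remain. We expect $N^{3/2}$ to be the true order of $\xi_2^*(k)$ on dense graphs. On sparse graphs, the peak may be higher than our bound. Finally, the proof uses equal edge variances, so it does not cover block models or preferential attachment.

## Appendix A: Proofs of Theorems 1 and 2

Throughout the appendices, $N$ is large, $\ell=\log d$ and $\delta=d^{-1/2}$. For orthogonal projections $\Pi,P$ and $\eta>0$, put

$$X=\Pi+P-I,\qquad Z=\eta^2(X^2+\eta^2)^{-1},\qquad Q=(X^2+\eta^2)^{-1}\Pi P.$$

We have $X\Pi=P\Pi=PX$ and $XP=\Pi P=\Pi X$. Hence $X^2$ commutes with both projections, $X^2\Pi=\Pi P\Pi$ and $X^2P=P\Pi P$. It follows that

$$Q=\Pi QP,\quad Q\Pi=\Pi(I-Z),\quad PQ=P(I-Z),\quad \eta^2Q^TQ\preceq Z\preceq I. \tag{3}$$

Let $\mathcal D_\eta(S)$ denote $\operatorname{tr}Z$ when $\Pi=U_kU_k^T$ and $P$ is the coordinate projection onto $S$. Appendices B–E prove the following.

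**Proposition 1.** *There is $K=K(\beta)\ge1$ such that, with high probability, $\mathcal D_\eta(S)\ge\eta N/K$ for all $S$ and all $\eta\in[K\ell^2\delta,1]$.*

On $\operatorname{ran}\Pi$, the eigenvalues of $X^2$ are those of $U_S^TU_S$. On $\ker\Pi$ they are those of $I-B_S^TB_S$, where the columns of $B$ are an orthonormal basis of $\ker\Pi$. The eigenvalues of this matrix below $1$ agree with those of $I-B_SB_S^T=U_SU_S^T$. Therefore

$$\mathcal D_\eta(S)\le2\eta^2\operatorname{tr}(U_S^TU_S+\eta^2)^{-1}+|S|-k+\eta^2N\le\nu(S)+2\eta^2(\xi_2(S)+N). \tag{4}$$

*Proof of Theorem 1.* Take $\eta=K\max(n_*,2\nu)/N$. If $\eta\le1$, then Proposition 1 and (4) give $\xi_2+N\ge N/(4K\eta)$. If $\eta>1$, this inequality is trivial. ∎

*Proof of Corollary 1.* Part (b) and the first bound in (a) follow from Theorem 1, (1) and (2). For the second bound in (a), let $B=(U_SU_S^T)^{-1}$. The Schur complement formula gives

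$$\xi_2(S)-\xi_2(S\setminus v)=(B^2)_{vv}/B_{vv}\ge B_{vv}.$$

Since $\operatorname{tr}B=\xi_2(S)$, some $v$ has $\tau(S,v)\ge\xi_2(S)/N$. ∎

*Proof of Theorem 2.* Choose the SNR range so that $K\ell^2\delta\le\sigma\le\min(1/(2K),\beta/2)$. The posterior mean is the best reconstruction, and its error is $\sigma^2\operatorname{tr}(U_S^TU_S+\sigma^2)^{-1}$. By Proposition 1 and (4), twice this error is at least $\sigma N/(2K)-(|S|-k)$. This proves (a).

For $m=k-\lceil\sigma N\rceil$, equations (1) and (2) give error at most $3\sigma N$. This proves (b).

A minimiser in (c) therefore has $\xi_1\le3\sigma N$ and $\xi_2\le3N/\sigma$. As $\nu\le2\xi_1$, Theorem 1 gives $2\xi_1+n_*\ge c\sigma N$. Decreasing the constant in the upper limit on the SNR absorbs $n_*$. ∎

## Appendix B: An Identity at One Vertex

For a symmetric matrix $M$, let $\Pi(M)$ project onto its negative eigenvalues. Fix an index $i$. Let $M'$ be $M$ with row and column $i$ deleted, and let $a$ be column $i$ without its diagonal entry. Write vectors as $f=(f_i,f')$.

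The eigenvalues of $M$ and $M'$ interlace:

$$\lambda_1\le\mu_1\le\lambda_2\le\dots\le\mu_{n-1}\le\lambda_n.$$

Set $\mu_0=-\infty$, $\mu_n=+\infty$, $x^-=\min(x,0)$ and $x^+=\max(x,0)$. Define

$$F_-(z)=\prod_{j=1}^n\frac{z-\mu_j^-}{z-\lambda_j^-},\qquad F_+(z)=\prod_{j=1}^n\frac{z-\mu_{j-1}^+}{z-\lambda_j^+}.$$

Let $\zeta$ be the indicator of $\bigcup_j[\lambda_j,\mu_j)$. For $s>0$,

$$F_-(s)=\exp\Big(-\int_{-\infty}^0\frac{\zeta(y)}{s-y}\,dy\Big)\in\Big[\frac s{s-\lambda_1^-},\,1\Big]. \tag{5}$$

By interlacing and partial fractions, there is a probability measure $\kappa$ on $[0,\infty)$ such that

$$F_+(x)=|x|\int\frac{d\kappa(y)}{|x|+y}\in(0,1]\qquad(x<0). \tag{6}$$

**Lemma 1.** *Let $\psi(x)=\mathbf 1_{x<0}F_+(x)/(s-x)$ and $\mathcal E(f)=\langle\psi(M')a,f'\rangle$. For every $f\in\operatorname{ran}\Pi(M)$,*

$$s\big((s-M)^{-1}f\big)_i=F_-(s)\big(f_i+\mathcal E(f)\big),$$

*where the inverse is taken on $\operatorname{ran}\Pi(M)$.*

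*Proof.* Let $R(z)=((z-M)^{-1})_{ii}=\det(z-M')/\det(z-M)$. The identity $(z-x^-)(z-x^+)=z(z-x)$ gives $zR=F_-F_+$. Put $u(z)=((z-M)^{-1}f)_i$. Block inversion gives $u=R\cdot(f_i+a^T(z-M')^{-1}f')$, so

$$\frac{z\,u(z)}{F_-(z)}=F_+(z)\big(f_i+a^T(z-M')^{-1}f'\big).$$

The left side is rational and tends to $f_i$ at infinity. The poles of $u$ are negative, the zeros of $F_-$ are nonpositive, and (5) excludes a pole of the left side at $0$. So the left side equals $f_i$ plus its principal parts at negative points.

The function $F_+$ is regular at negative points. Reading the principal parts from the right side and setting $z=s$ gives $\mathcal E(f)$. ∎

Now form $Z,Q$ from $\Pi=\Pi(M)$ and the coordinate projection $P$ onto a set $S$. Superscripts indicate the deleted index.

**Lemma 2.** *For $i\in S$, let $g_i=Qe_i$. Then*

$$\sum_{i\in S}|\mathcal E^i(g_i)|\ge\sum_{i\in S}F_-^i(s)-\sum_{\lambda_j<0}\frac s{s-\lambda_j}-\operatorname{tr}Z.$$

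*Proof.* By (3), $g_i\in\operatorname{ran}\Pi$ and its $i$th entry is $1-Z_{ii}$. Let $B=s(s-M)^{-1}\Pi\succeq0$. Summing Lemma 1 over $S$ gives

$$\sum_{i\in S}F_-^i(s)\big(1-Z_{ii}+\mathcal E^i(g_i)\big)=\operatorname{tr}(BQ)=\operatorname{tr}(B(I-Z))\le\operatorname{tr}B.$$

Rearrange, using $0\le F_-^i(s)\le1$. ∎

## Appendix C: The Error Term Is Small

### 1) A common form for the shift operators

Let $J$ be the all-ones matrix and $W=(A-p(J-I))/\sqrt d$. The entries of $W$ above the diagonal are independent and centred. They have variance $1/N$ and modulus at most $\delta$.

After an increasing affine change, each shift operator is a rank-one perturbation $\widetilde H$ of $H=V-\Delta W\Delta$, with the following diagonal matrices.

| Operator | $\Delta$ | $V$ |
|---|---|---|
| Combinatorial Laplacian | $I$ | $(D-(N-1)pI)/\sqrt d$ |
| Normalised Laplacian | $\sqrt{Np}\,D^{-1/2}$ | $p\delta\Delta^2$ |
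| Adjacency | $I$ | $p\delta I$ |

We use three known facts.

- With high probability $\|W\|\le C$ [20]. By Bernstein's inequality, w.h.p. all degrees lie within $C_0d^{3/4}$ of $Np$.
- The empirical spectral measure of $H$ converges weakly in probability. For the combinatorial Laplacian, the limit is the free convolution of the standard semicircle and Gaussian laws [22]. In the other cases $\|H+W\|\to0$, and the limit is the semicircle law [21]. Complementing the graph reduces $p>1/2$ to $p<1/2$.
- Both limits have bounded density. Their Stieltjes transforms $\mathfrak m$ extend continuously to the real line, and $\operatorname{Im}\mathfrak m(E_\beta)>0$ at the $\beta$-quantile $E_\beta$. For the free convolution this follows from [23], which gives a density that is positive everywhere.

A *label* $\omega$ consists of:

- a list of $N$ integers within $C_0d^{3/4}$ of $Np$;
- a number $E\in d^{-1}\mathbb Z$ with $|E-E_\beta|\le1$;
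- a vertex set $S$.

There are at most $e^{2N\ell}$ labels. Given a label, form $V$ and $\Delta$ by treating its integers as the degrees, and put

$$M^\omega=V-\Delta W\Delta-EI.$$

For a fixed label, $V,\Delta,E$ and $S$ are deterministic, and $\|\Delta-I\|\le Cd^{-1/4}$. We do not condition on the listed integers being the true degrees.

For a vertex set $U$, write $M_U^\omega$ for the principal submatrix. Form $Z_U,Q_U$ from $\Pi(M_U^\omega)$ and the projection onto $S\cap U$.

### 2) Concentration

Fix $\omega$, $U$ and $i\in U$. Let $M=M_U^\omega$ and condition on $M'$. Then $a=\Gamma w$, where $w$ holds the entries of $W$ joining $i$ to $U\setminus i$. The matrix $\Gamma$ is deterministic and diagonal, with $\|\Gamma^2-I\|\le Cd^{-1/4}$.

Let $t\ge\sqrt d$ and $\theta=\sqrt{t/d}$. For a fixed matrix $B$, each of the following holds with probability at least $1-Ce^{-t}$:

$$\frac{\|B\|_F}{2\sqrt N}-C\theta\|B\|\le\|Ba\|\le\frac{2\|B\|_F}{\sqrt N}+C\theta\|B\|, \tag{7}$$

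$$\Big|a^TBa-\frac{\operatorname{tr}B}N\Big|\le C\theta\frac{\|B\|_F}{\sqrt N}+C\theta^2\|B\|. \tag{8}$$

Indeed, convex $1$-Lipschitz functions of $w$ have Gaussian tails at scale $C\delta$ [18], which gives (7). For such a vector, [19] bounds the deviation of $w^TBw$ from its mean by

$$C\delta\sqrt t\,\|\operatorname{Cov}w\|^{1/2}\|B\|_F+C\delta^2t\|B\|$$

with probability at least $1-2e^{-t}$. Inserting $\Gamma$ changes the mean by at most $Cd^{-1/4}\|B\|_F/\sqrt N$. Since $d^{-1/4}\le\theta$, this gives (8).

Primes now denote objects belonging to $U\setminus i$.

**Lemma 3.** *Let $\Psi=\Pi'\Psi\Pi'$ and $Y=\Pi'Y(I-\Pi')$ be fixed, with $\|\Psi\|\le C$. With probability at least $1-Ce^{-t}$,*

$$|\langle\Psi a,Ya\rangle|\le C\theta\|Ya\|.$$

*Proof.* Let $q=\lceil C_1\theta^2N\rceil$ with $C_1$ large. Split the singular value decomposition as $Y=Y_1+Y_2$, where $Y_1$ holds the $q$ largest terms, or all terms if there are fewer. Let $P_1$ project onto the range of $Y_1$. By (7),

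$$|\langle\Psi a,Y_1a\rangle|\le\|P_1\Psi a\|\,\|Ya\|\le C\theta\|Ya\|.$$

Suppose that $Y_2\ne0$. Obtain $\widehat Y$ by lowering the $q$ largest singular values of $Y$ to the $q$th. Then $\theta\|\widehat Y\|\le\|\widehat Y\|_F/\sqrt{C_1N}$, so (7) gives

$$\|Ya\|\ge\|\widehat Ya\|\ge\frac{\|\widehat Y\|_F}{4\sqrt N}.$$

We also have $Y_2=\Pi'Y_2(I-\Pi')$, so $\operatorname{tr}(\Psi^TY_2)=0$. The operator and Frobenius norms of $Y_2$ are at most those of $\widehat Y$. Hence (8) gives $|\langle\Psi a,Y_2a\rangle|\le C\theta\|\widehat Y\|_F/\sqrt N$. ∎

In the next lemma, $s$ is the constant chosen in Lemma 5.

**Lemma 4.** *Let $\eta\in[\delta,1]$ and $\rho\ge\delta N$. Suppose that $M'$ has at most $\rho$ eigenvalues in $(-\delta,\delta)$ and that $\operatorname{tr}Z'\le\rho$. For $t\ge d\rho/N$, the following holds with probability at least $1-e^{-t}$. If $\|M\|\le d$, then every $f\in\operatorname{ran}\Pi(M)$ satisfies*

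$$|\mathcal E(f)|\le C\sqrt{t/d}\;\|f\|_*,\qquad\text{where }\ \|f\|_*=\|f\|+\|P'f'\|/\eta.$$

*Proof.* Let $\mathcal C$ be the class of functions

$$\varphi(x)=\mathbf 1_{[\delta,d]}(x)\int\frac{d\kappa(y)}{x+y},$$

where $\kappa$ is a signed measure on $[0,\infty)$ of total variation at most $1$. Cover $[\delta,d]$ by $O(\ell)$ dyadic intervals. On an interval with midpoint $b$, expand $\varphi$ in powers of $(b-x)/b$. This variable has modulus at most $1/3$, and the coefficients have modulus at most $1/\delta$. Keeping $O(\ell)$ terms and rounding the coefficients shows that $\mathcal C$ contains a uniform $d^{-10}$-net $\mathcal N$ of size $e^{O(\ell^3)}$.

Split $f'=f_-+f_0+f_+$ according to the spectral intervals $(-\infty,0)$, $[0,\delta)$ and $[\delta,\infty)$ of $M'$. By (6) and $\|a\|\le d$,

$$|\mathcal E(f)-\langle\Psi a,f_-\rangle|\le C\big(\|\mathbf 1_{(-\delta,0)}(M')a\|+d^{-9}\big)\|f\|. \tag{9}$$

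Here $\Psi$ is the function $\mathbf 1_{x<0}|x|\varphi(|x|)/(s+|x|)$ of $M'$, for some $\varphi\in\mathcal N$. In particular $\|\Psi\|\le1/s$.

Let $T$ project onto the orthogonal complement of $Q'\operatorname{ran}\mathbf 1_{[0,\delta)}(M')$. Then $I-T$ has rank at most $\rho$, its range lies in $\operatorname{ran}\Pi'$, and $TQ'f_0=0$. By (3),

$$TQ'f_+=TQ'P'f'-T(I-Z')f_-.$$

This shows that $\|TQ'f_+\|\le\|f\|_*$. It also gives

$$\begin{aligned}\langle\Psi a,f_-\rangle={}&\langle(I-T)\Psi a,f_-\rangle+\langle Z'T\Psi a,f_-\rangle\\&+\langle\eta Q'^TT\Psi a,\,P'f'/\eta\rangle-\langle\Psi a,TQ'f_+\rangle.\end{aligned} \tag{10}$$

Consider the four matrices

$$\mathbf 1_{(-\delta,0)}(M'),\qquad(I-T)\Psi,\qquad Z'T\Psi,\qquad\eta Q'^TT\Psi.$$

Each has operator norm at most $C$ and squared Frobenius norm at most $C\rho\le C\theta^2N$. By (7), each maps $a$ to a vector of norm at most $C\theta$. This bounds (9) and the first three terms of (10).

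For the last term, take an eigenvector $u$ of $M$ with eigenvalue $\lambda<0$. It satisfies $(M'-\lambda)u'=-u_ia$. Expanding $f$ in orthonormal eigenvectors and using Cauchy–Schwarz gives $f_+=\|f\|\varphi(M')a$ for some $\varphi\in\mathcal C$.

Choose a nearest $\widetilde\varphi\in\mathcal N$ and put $Y=TQ'\widetilde\varphi(M')$. Then $TQ'f_+$ is within $d^{-8}\|f\|$ of $\|f\|Ya$. Lemma 3 applies to $Y$ and gives

$$|\langle\Psi a,TQ'f_+\rangle|\le C\theta\|TQ'f_+\|+C(\theta+d)d^{-8}\|f\|\le C\theta\|f\|_*.$$

Finally, apply all these estimates with $2t$ in place of $t$, and take a union bound over pairs of net points. The failure probability is at most $e^{O(\ell^3)-2t}\le e^{-t}$, because $t\ge\sqrt d$. ∎

## Appendix D: Typical Properties of the Graph

**Definition.** Given $s,c_0>0$, call a symmetric $N\times N$ matrix $M$ *typical* if it has the following three properties.

- **(T1)** $\|M\|\le d$.
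- **(T2)** $M$ has at most $\ell\delta N$ eigenvalues in $(-\delta,\delta)$.
- **(T3)** Whenever $|U|\ge N-N/\ell$, $S'\subseteq U$ and $|S'|\ge\beta N/2$, the submatrix $M_U$ satisfies

$$\sum_{i\in S'}F_-^i(s)\ge\sum_{\lambda_j(M_U)<0}\frac s{s-\lambda_j(M_U)}+c_0N.$$

**Lemma 5.** *Let $E$ be a point of $d^{-1}\mathbb Z$ nearest to the $k$th eigenvalue of $\widetilde H$. There are $s,c_0>0$, depending only on $\beta$, such that $H-EI$ is typical with high probability.*

*Proof.* The facts in Appendix C give (T1), and show that $E\to E_\beta$ in probability. In particular, w.h.p. $H-EI=M^\omega$ for some label.

*Property (T2).* Fix a label and put $q=\ell\delta N$. Suppose that $M^\omega$ has more than $q$ eigenvalues in $(-\delta,\delta)$. By interlacing, at least $q/2$ remain after deleting any $\lfloor q/2\rfloor$ or fewer vertices.

Let $M$ be one of these submatrices. Let $\chi$ and $\chi'$ be the spectral projections of $M$ and $M'$ onto $(-\delta,\delta)$. For $G(z)=((M-z)^{-1})_{ii}$, the Schur formula gives

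$$\frac{\chi_{ii}}{2\delta}\le|G(\mathrm i\delta)|\le\frac1{\operatorname{Im}a^T(M'-\mathrm i\delta)^{-1}a}\le\frac{2\delta}{\|\chi'a\|^2}.$$

Some $i$ has $\chi_{ii}\ge q/(2N)$, and hence $\|\chi'a\|^2\le8\delta/\ell$. So we can delete $\lfloor q/2\rfloor$ vertices in succession, each satisfying this bound with $\operatorname{rank}\chi'\ge q/2$.

For a prescribed sequence, expose the vertices in reverse order. By (7), each step has conditional probability at most $Ce^{-c\ell\sqrt d}$. Since $\log N\le\sqrt d$, the union bound over sequences is

$$\big(CNe^{-c\ell\sqrt d}\big)^{\lfloor q/2\rfloor}\le e^{-cN\ell^2}.$$

A further union bound over labels proves (T2).

*Property (T3).* Put $G_v(z)=(v-E_\beta-z-\mathfrak m(E_\beta+z))^{-1}$. We first claim that, for fixed $z$ in the upper half-plane,

$$\max_{|U|\ge N-N/\ell}\ \frac1N\sum_{i\in U}\Big|\big((H_U-E-z)^{-1}\big)_{ii}-G_{V_{ii}}(z)\Big|\longrightarrow0 \tag{11}$$

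in probability.

Take $U$ to be the full vertex set. The minor $H'$ is within $o(1)$ in norm of a matrix independent of $w$. For the combinatorial Laplacian this matrix is $H'-\operatorname{diag}(w)$, and otherwise it is $-W'$. Also $\|a+w\|=o(1)$. So (8), applied to $w$, gives $a^T(H'-z)^{-1}a\to\mathfrak m(z)$.

The Schur formula and $E\to E_\beta$ now give convergence for each $i$. Boundedness and exchangeability give convergence of the average. Deleting $N/\ell$ vertices changes the resolvent by $O_z(N/\ell)$ in trace norm, which proves (11).

On $\|W\|\le C$ we have $\sum_iV_{ii}^2\le CN$; for the combinatorial Laplacian, this sum is $\|W\mathbf 1\|^2$. Hence, for some constant $C_2$, all but $\beta N/8$ vertices satisfy

$$|V_{ii}|\le C_2,\qquad\|(H-EI)e_i\|\le C_2.$$

Since $\operatorname{Im}\mathfrak m(E_\beta)>0$, there are $\alpha,y_0\in(0,1)$ such that $\arg G_v(y)\le\alpha\pi$ for $y\in[-y_0,0]$ and $|v|\le C_2$.

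Consider any sequence of matrices and indices with $\|Me_i\|\le C_2$ whose resolvent entries $G$ converge, on a countable dense set, to some $G_v$ with $|v|\le C_2$. The function $\pi^{-1}\arg G$ is the Poisson integral of $\zeta$. Thus $\zeta$ converges weak-$*$ to the boundary values of $\pi^{-1}\arg G_v$. Interlacing also gives

$$\int_{-\infty}^02|y|\zeta(y)\,dy\le\operatorname{tr}M^2-\operatorname{tr}M'^2\le2C_2^2.$$

So for each fixed $s\in(0,1)$,

$$\limsup\int_{-\infty}^0\frac{\zeta(y)}{s-y}\,dy\le\alpha\log\frac2s+\frac{C_2^2}{y_0^2}.$$

By (5) and compactness, there is $c_1>0$, independent of $s$, with the following property. If $\|Me_i\|\le C_2$ and $G$ is close enough to such a $G_v$ on a suitable finite set, then $F_-(s)\ge c_1s^\alpha$. The finite set and the tolerance may depend on $s$.

By (11), w.h.p. this lower bound holds at all but $\beta N/4$ vertices of every admissible $U$. The left side of (T3) is then at least $c_1s^\alpha\beta N/4$.

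The limiting spectral density is bounded. For $s<1/2$, the sum on the right side of (T3) is therefore at most $(Cs\log(1/s)+o(1))N$, uniformly in $U$. Since $\alpha<1$, a sufficiently small fixed $s$ proves (T3). ∎

**Lemma 6.** *Suppose that $M$ satisfies (T1) and (T2), and that $\widetilde M$ is symmetric with $\operatorname{rank}(\widetilde M-M)\le r$. Then $\Pi(\widetilde M)-\Pi(M)$ is within $d^{-2}$ in norm of a symmetric matrix of rank at most $C(r\ell^2+\ell\delta N)$.*

*Proof.* Write $\widetilde\Pi-\Pi=(I-\Pi)\widetilde\Pi-\Pi(I-\widetilde\Pi)$. The eigenvalues of $M$ in $(-\delta,\delta)$ contribute rank at most $\ell\delta N$.

Partition $[\delta,d]$ into $O(\ell)$ dyadic intervals. For an interval $\mathcal I$ with midpoint $b$, and for $n=\lceil3\ell\rceil$,

$$\mathbf 1_{\mathcal I}(M)\widetilde\Pi=\mathbf 1_{\mathcal I}(M)(b-\widetilde M)^n(b-\widetilde M)^{-n}\widetilde\Pi,$$

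with the inverse taken on $\operatorname{ran}\widetilde\Pi$. Replacing the factor $(b-\widetilde M)^n$ by $(b-M)^n$ is a change of rank at most $nr$. It leaves a matrix of norm at most $3^{-n}$. Treat the negative intervals in the same way, sum, and symmetrise. ∎

## Appendix E: Proof of Proposition 1

Let $K$ be large. None of the constants below depends on $K$. The quantity $\mathcal D_\eta$ increases with $\eta$. After doubling $K$ at the end, it therefore suffices to treat the $O(\ell)$ powers of two in $[K\ell^2\delta,1]$. Fix one such $\eta$, and set

$$r=\Big\lceil\frac{\eta N}{K\ell^2}\Big\rceil\in\Big[\delta N,\frac N\ell\Big],\qquad\rho=\frac{C_3\eta N}K,$$

where $C_3$ is a large constant.

### 1) Reduction to a fixed label

Let $\mathcal B_\omega$ be the event that all of the following hold:

- $M^\omega$ is typical;
- $|S|\ge3\beta N/4$;
- $\operatorname{tr}Z_U\le\rho$ for every $U$ with $|U|\ge N-r$.

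Work on the high-probability event of Lemma 5, and suppose that $\mathcal D_\eta(S)<\eta N/K$ for some $S$. We show that $\mathcal B_\omega$ holds for the label made from the true degrees, $E$ and $S$.

First, $k-|S|\le\mathcal D_\eta(S)\le N/K$, which gives the size condition.

Next, by (T2), the projections $U_kU_k^T$ and $\Pi(\widetilde H-EI)$ differ by rank $O(\ell\delta N)$. Apply Lemma 6 to $\widetilde H-EI$ and to $M_U^\omega\oplus I$. It shows that $X_U\oplus(-I)$ differs from the original $X$ by a matrix of rank $O(r\ell^2)$ plus a matrix of norm at most $2d^{-2}\le\eta$.

The function $x\mapsto\eta^2/(x^2+\eta^2)$ has total variation $2$. It changes by a factor of at most $3$ when $x$ moves by $\eta$. Weyl's inequalities therefore give

$$\operatorname{tr}Z_U\le3\mathcal D_\eta(S)+Cr\ell^2\le\rho.$$

It now suffices to prove that $\mathbb P(\mathcal B_\omega)<e^{-3N\ell}$ for every label. A union bound over labels and over $\eta$ then finishes the proof.

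### 2) The cost of conditioning

Suppose instead that $\mathbb P(\mathcal B_\omega)\ge e^{-3N\ell}$. Let $\widetilde{\mathbb P}$ be the law of $W$ conditioned on $\mathcal B_\omega$. Its relative entropy with respect to $\mathbb P$ is at most $3N\ell$.

Independently of $W$, order the vertices uniformly at random and choose $n$ uniformly from $\{N-r+1,\dots,N\}$. Let $U$ be the first $n$ vertices, and let $i$ be the $n$th.

Let $h$ be the relative entropy of the $\widetilde{\mathbb P}$-conditional law of $w$, given $W_{U\setminus i}$, with respect to its original product law. For each ordering, the chain rule says that the means of these entropies over all $N$ steps sum to the total relative entropy. Hence

$$\widetilde{\mathbb E}h\le\frac{3N\ell}r\le3\ell\sqrt d\le t_0,\qquad t_0:=\frac{d\rho}N.$$

Let $\Theta$ be the supremum of $|\mathcal E^i(f)|/\|f\|_*$ over nonzero $f\in\operatorname{ran}\Pi(M_U^\omega)$. Set $\Theta=0$ if this space is trivial, if $\|M_U^\omega\|>d$, or if the minor violates the hypotheses of Lemma 4. On $\mathcal B_\omega$ the last two cases do not occur, by the definition of that event and interlacing.

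Integrating the tail bound in Lemma 4 gives, under the original law,

$$\mathbb E\big[e^{cd\Theta^2}\,\big|\,W_{U\setminus i}\big]\le2e^{t_0}.$$

The variational inequality for relative entropy, applied conditionally, now yields

$$\widetilde{\mathbb E}\Theta^2\le\frac{\widetilde{\mathbb E}h+t_0+\log2}{cd}\le\frac{C\rho}N. \tag{12}$$

### 3) The contradiction

For $i\in S\cap U$, let $g_i=Q_Ue_i$. By (3), $\|g_i\|^2\le(Z_U)_{ii}/\eta^2$. Also $Pg_i=e_i-Z_Ue_i$, so $\|P'g_i'\|^2\le(Z_U)_{ii}$. Together these give $\|g_i\|_*^2\le4(Z_U)_{ii}/\eta^2$.

Given $W$ and the set $U$, the vertex $i$ is uniform in $U$. Therefore

$$\widetilde{\mathbb E}\big[\mathbf 1_{i\in S}\|g_i\|_*^2\big]\le\frac{C\rho}{N\eta^2}.$$

By Cauchy–Schwarz and (12),

$$\widetilde{\mathbb E}\big[\mathbf 1_{i\in S}|\mathcal E^i(g_i)|\big]\le\frac{C\rho}{N\eta}\le\frac CK.$$

On the other hand, $|S\cap U|\ge\beta N/2$. So Lemma 2 and (T3) bound the same expectation from below by $c_0-\rho/N\ge c_0-C_3/K$. For large $K$ these bounds are incompatible. ∎

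## Appendix F: Proof of Theorem 3

Realise the band as the column space of an $N\times k$ standard Gaussian matrix $B$. For $|S|=k$, put $G_S=B_SB_S^T$. Then $\xi_2(S)\le\|B\|^2\operatorname{tr}G_S^{-1}$, and $\|B\|^2\le5N$ w.h.p.

Let $\mathcal W_j(n)$ be the $j\times j$ Wishart law with $n$ degrees of freedom, and fix a small $\epsilon>0$. The density of $\epsilon I+\mathcal W_j(k+1)$ relative to $\mathcal W_j(k)$ is

$$\Lambda_j(G)=e^{j\epsilon/2}\det(I-\epsilon G^{-1})^{(k-j)/2}\,\frac{\sqrt{\det G}}{\mathbb E\sqrt{\det G}}\,\mathbf 1_{G\succ\epsilon I}.$$

Let $Y$ be the average, over all $k$-sets $S$, of $\Lambda_k(G_S)\mathbf 1\{\operatorname{tr}G_S^{-1}\le C\sqrt k\}$.

*First moment.* Take $q=\lceil\sqrt k\rceil$. Under $\epsilon I+\mathcal W_k(k+1)$, interlacing with a principal submatrix of order $k-q$ bounds the mean inverse trace by $q/\epsilon+(k-q)/q$. By Markov's inequality, $\mathbb EY\ge1/2$ for large $C$.

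*Second moment.* Suppose that $|S\cap S'|=j$, and condition on the shared rows. By rotation invariance, the conditional mean of $\Lambda_k(G_S)$ is $\Lambda_j$ of their Gram matrix. Thus $\mathbb E[\Lambda_k(G_S)\Lambda_k(G_{S'})]=\mathbb E\Lambda_j^2$, with $\Lambda_0=1$.

A Wishart determinant is a product of independent chi-squared variables, and $(\mathbb E\chi_n)^2\ge n^2/(n+1)$. Weighting $\mathcal W_j(k)$ by the determinant gives $\mathcal W_j(k+2)$. Hence

$$\mathbb E\Lambda_j^2\le\frac{k+1}{k-j+1}\,\mathbb E\exp\big(\epsilon j-\epsilon(k-j)\operatorname{tr}G^{-1}\big),\qquad G\sim\mathcal W_j(k+2).$$

Suppose that $j\le(1+\beta)k/2$. The mean of $(k-j)\operatorname{tr}G^{-1}$ is $j(k-j)/(k-j+1)=j-O(1)$. In the Gaussian matrix defining $G$, raise every singular value below $c\sqrt k$ to $c\sqrt k$. This can only decrease $(k-j)\operatorname{tr}G^{-1}$.

For small $c$, such singular values occur with exponentially small probability, so by Cauchy–Schwarz the mean changes by $o(1)$. The modified quantity is an $O(1)$-Lipschitz function of the Gaussian entries. Gaussian concentration then gives $\mathbb E\Lambda_j^2\le C$.

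Two independent uniform $k$-sets overlap in more than $(1+\beta)k/2$ vertices with probability at most $e^{-ck}$. For those overlaps, $\mathbb E\Lambda_j^2\le(k+1)e^{\epsilon k}$. Choosing $\epsilon$ small gives $\mathbb EY^2\le C$. Therefore

$$\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge c.$$

When $Y>0$ and $\|B\|^2\le5N$, some $k$-set has $\xi_2(S)\le CN^{3/2}$. ∎
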